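# Safe Data Integration under Sign-Changing Posterior Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariate-dependent weight can cancel the bias of historical controls when the posterior shift is positive in some contexts and negative in others. This paper asks whether a learned weight can beat the experiment-only estimator at *every* such shift, with no bound on its size. It can, in finite samples and under only third-moment conditions. We also determine how much can be gained. At a fixed shift $b$, with $n$ experimental controls of variance $\sigma_e^2$, the optimal reduction in mean squared error is asymptotically $4\pi^2\sigma_e^4/\{n^2(\max b-\min b)^2\}$, whereas the oracle weight gains order $1/n$. With $K$ balanced contexts and no shift, the largest fraction of the pooling gain that can be kept safely is asymptotically $2/(\pi\sqrt K)$. Finally, we characterize the closed scale-free restrictions on the shift that permit a safe improvement.

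## 1 Introduction

Historical controls can make an A/B test more precise, but they bias the estimated average treatment effect (ATE) if the control reward function has changed. Wu et al. [1] call this change $b$ the posterior shift, and combine the two datasets with a weight that depends on the context. Their Corollary 4 shows that the experimental-data-only (EDO) estimator is asymptotically optimal under moderate or large shifts that are strictly positive everywhere or strictly negative everywhere. Yet their simulations show gains over EDO under large shifts, which they attribute to cancellation of biases across contexts.

This raises a question about the shifts left out of that corollary, namely those with $\min b\le0\le\max b$. We call them *sign-changing*. They include every shift that vanishes in at least one unknown context.

> Can one data-driven weight beat EDO at every sign-changing shift, and by how much?

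No fixed weight can, because the class is unbounded and its convex hull is the whole space. The target is also a scalar, so James–Stein domination does not apply. We make two contributions.

**Methodologically**, we give two data-driven weights that beat EDO throughout the class. They rest on the fact that differences between contexts reveal the shift up to an additive constant. A sign change confines that constant to a bounded interval, which can be estimated.

**Theoretically**, we prove matching limits for all estimators under Gaussian rewards. Table 1 summarizes the results.

Table 1: Best reduction in mean squared error (MSE) among estimators that never lose to EDO on the stated class. Here $\Delta$ is the gain from full pooling when $b=0$. The last two rows assume balanced contexts.

| Class of shifts | Evaluated at | Best safe gain | Result |
|---|---|---|---|
| One common but unknown sign | any $b$ | $0$ | Theorem 3 |
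| Sign-changing | fixed $b\neq0$, $n\to\infty$ | $\sim4\pi^2\sigma_e^4/\{n^2(\max b-\min b)^2\}$ | Corollary 1 |
| Sign-changing | $b=0$, $K\to\infty$ | $\sim2\Delta/(\pi\sqrt K)$ | Theorem 4 |
| At least $s$ contexts on each side of zero | $b=0$ | $\asymp\Delta\sqrt{\log K/\{K\log(1+\sqrt K/s)\}}$ | Theorem 4 |

## 2 Related work

**Data integration.** Efficient pooling without posterior shift is studied in [2]. Pessimistic weights are constant in [3] and covariate-dependent in [1]. With a single unrestricted bias, gains at small biases must be paid for elsewhere. Oberst et al. [4] describe this trade-off, and Armstrong et al. [5] optimize it.

Two recent papers are closest to ours. Zhang et al. [6] show that oracle weights can cancel the biases of several past experiments, and that plug-in weights overfit the cancellation. Yao and Yin [7] observe that additional contrasts can inform the borrowing bias when the shift is restricted. They use ellipsoidal classes and minimize a ratio to the classwise minimax risk. We instead obtain domination over an unbounded nonconvex cone, and determine its optimal size. The shrinkage results of [8] concern the total error of a vector of effects.

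**Restricted parameter spaces.** For a normal mean in a known interval, Levit [9] and Bickel [10] found the second-order minimax risk, the tangent correction and the squared-cosine prior. We use the last two along lines in the space of shifts. Our interval is unknown and arbitrarily long, and domination must hold exactly, including near $b=0$. The large-constant Taylor argument goes back to Stein [11] and Brown [12]. We also use Brown's Bayes risk identity [13] and Blyth's method [14]. Minimax rates over nonconvex sets [15] do not settle domination.

**Doing well at a point.** Minimizing risk at one point under a constraint elsewhere originates in [16, 17]. The quantity $\log(1+\sqrt K/s)$ in our answer is the squared per-coordinate detection threshold for sparse vectors [18]. Our sharp constant also uses the classical duality between the Fejér kernel and a lattice.

## 3 Safe data integration

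### 3.1 Baseline estimators

There are $K\ge2$ contexts with known target probabilities $p_k>0$. We condition on the contexts and actions, and assume that every cell is nonempty. In context $k$, let $\bar R_{1k},\bar R_{0k},\bar R_{hk}$ be the average treated, control and historical rewards. Their means are $r_{1k},r_{0k},r_{0k}+b_k$, and their variances are $v_{1k},v_{0k},v_{hk}>0$. Define
$$\mathrm{ATE}=\sum_kp_k(r_{1k}-r_{0k}),\qquad \mathrm{EDO}=\sum_kp_k(\bar R_{1k}-\bar R_{0k}),\qquad \hat b_k=\bar R_{hk}-\bar R_{0k}.$$
The tabular form of the weighted estimator in [1] is
$$\widehat{\mathrm{ATE}}(w)=\mathrm{EDO}-\sum_kp_k(1-w_k)\hat b_k,\qquad w\in[0,1]^K.\tag{1}$$

Put $d_k=p_kv_{0k}$ and rescale the shifts:
$$Z_k=\hat b_k/d_k,\qquad\beta_k=b_k/d_k,\qquad\zeta=Z-\beta,\qquad\sigma_k^2=\mathrm{Var}(\zeta_k).$$
The signs of $\beta$ and $b$ agree. The $d_k$ are all equal under proportional allocation and a common control variance. The minimum-variance estimator (MVE) uses $1-w_k=v_{0k}/(v_{0k}+v_{hk})$, so that
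$$\mathrm{MVE}=\mathrm{EDO}-\sum_kZ_k/\sigma_k^2,\qquad\Delta:=\mathrm{Var}(\mathrm{EDO})-\mathrm{Var}(\mathrm{MVE})=\sum_k\sigma_k^{-2}.$$

The *gain* of an estimator $T$ is
$$G_T(\beta)=\inf_{r_0,r_1}\{\mathrm{MSE}(\mathrm{EDO})-\mathrm{MSE}(T)\}.$$
We call $T$ *safe* on a set if $G_T\ge0$ there. Let $\mathcal E=-\sum_kp_k(\bar R_{0k}-r_{0k})$. For independent cells and $T=\mathrm{EDO}-g(Z)$,
$$G_T(\beta)=\mathbb E[2\mathcal Eg(Z)-g(Z)^2],\qquad\mathbb E[\mathcal E\zeta_k]=1\ \text{ for all }k.\tag{2}$$

The sign-changing class is $\mathcal C=\{\beta:\min\beta\le0\le\max\beta\}$. We write $\mathrm{osc}(z)=\max z-\min z$, $\bar z$ for the coordinate average, and $|z|$ for the Euclidean norm.

### 3.2 Two safe estimators

**The smallest-discrepancy estimator.** Let $B_k=Z_k/\sigma_k^2$. For $0<\lambda\le2$, define
$$T_\lambda=\mathrm{EDO}-\lambda(g_++g_-),\qquad g_+=\max(\min_kB_k,0),\quad g_-=\min(\max_kB_k,0).$$
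If all observed discrepancies have the same sign, $T_1$ uses the MVE weight in the context with the smallest $|B_k|$. Otherwise it does not borrow. It therefore borrows only when the observed biases cannot be cancelled.

**The tangent estimator.** Fix $\epsilon\in(0,1)$, and choose $\lambda\in(0,1)$ and $\alpha\ge3$ with $\lambda^2K^{-2/\alpha}\ge1-\epsilon/2$. Let $\Psi$ be smooth, odd, compactly supported and nonnegative on $[0,\infty)$, with $\Psi(x)=\tan(\lambda\pi x)$ for $|x|\le1/2$. For a padding $A>0$, set
$$N_\pm=\Big\{A^\alpha+\sum_k(z_k-\bar z)_\pm^\alpha\Big\}^{1/\alpha},\qquad W=N_++N_-,\qquad U=\bar z+\frac{N_+-N_-}2.$$
The interval with midpoint $U$ and width $W$ contains $[\min z,\max z]$. Define
$$\gamma(z,A)=\frac{2\pi\lambda}W\Psi\Big(\frac UW\Big),\qquad T_{\tan}=\mathrm{EDO}-\gamma(Z,A).\tag{3}$$
To write this in the form (1), let $k^*$ maximize $Z_k$ if $\gamma>0$ and minimize it if $\gamma<0$. Set $1-\hat w_{k^*}=\gamma/(p_{k^*}\hat b_{k^*})$, and set all other weights to one. If $\gamma=0$, all weights are one.

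## 4 Statistical properties and analytical comparisons

**Assumption 1** (Additive noise). *The centered cell averages are independent and have finite third moments. Their laws do not depend on $(r_0,r_1,b)$, and the $v_{0k}$ are known.*

**Assumption 2** (Gaussian rewards). *All rewards are independent and Gaussian, with known variances that are constant within cells.*

Assumption 2 implies Assumption 1. Our impossibility results hold under Assumption 2, and hence in any larger model.

**Proposition 1** (Domination). *Under Assumption 2, $G_{T_\lambda}>0$ on $\mathcal C$ for every $0<\lambda\le2$.*

For general noise, the padding must be large relative to
$$\kappa=\mathbb E\big[|\mathcal E|\,|\zeta|^2\big]+(\mathbb E|\zeta|^2)^{1/2}.$$

**Theorem 1** (Gain of the tangent estimator). *Under Assumption 1, there are constants $C_0,C$, depending only on $K,\epsilon$ and the choice of $\lambda,\alpha,\Psi$, such that the following hold whenever $A\ge C_0\kappa$.*

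*(a) $T_{\tan}=\widehat{\mathrm{ATE}}(\hat w)$ with $\hat w\in[0,1]^K$.*

*(b) For every $\beta\in\mathcal C$,*
$$G_{T_{\tan}}(\beta)\ge\frac{(1-\epsilon)\,4\pi^2}{\{\mathrm{osc}(\beta)+2A\}^2}.$$

*(c) For every $\beta\in\mathbb R^K$, $G_{T_{\tan}}(\beta)\ge-C/(A^2+|\beta|^2)\ge-\epsilon\Delta$.*

Part (c) limits the loss if the shift does not in fact change sign.

To show that $4\pi^2$ is optimal, take $\beta\in\mathcal C\setminus\{0\}$ and put $D=\mathrm{osc}(\beta)$. The points $\beta^t=\beta+(t-\max\beta)\mathbf 1$, $0\le t\le D$, form a segment of $\mathcal C$ through $\beta$. All of them have oscillation $D$.

**Theorem 2** (Matching bound). *Under Assumption 2, every estimator $T$ satisfies*
$$\int_0^DG_T(\beta^t)\,\frac2D\sin^2\Big(\frac{\pi t}D\Big)dt\le\frac{4\pi^2}{D^2}.$$

**Corollary 1** (Fixed shifts). *Fix $K$, $p$, a nonzero sign-changing $b$, and residual laws with finite third moments. Suppose residuals are independent, and identically distributed within cells. Let control cell $k$ have $np_k$ observations of known variance $\sigma_e^2$, and let each historical cell have at least a constant multiple of $n$ observations. Put*
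$$g_n=\frac{4\pi^2\sigma_e^4}{n^2\,\mathrm{osc}(b)^2}.$$

*(a) With tuning that does not depend on $b$, $T_{\tan}$ is safe on $\mathcal C$ for every $n$. It gains at least $\{1-o(1)\}g_n$ uniformly on the segment through $b$.*

*(b) Under Assumption 2, no estimator gains more than $g_n$ throughout that segment. For an estimator safe on $\mathcal C$ and any fixed $\eta>0$, the points with gain at least $\eta/n$ have probability $O(1/n)$ under the density in Theorem 2.*

*(c) If $\min b<0<\max b$, the best weight chosen with knowledge of $b$ gains order $1/n$.*

Thus only a fraction of order $1/n$ of the oracle's gain from cancellation can be learned. The next result identifies why any gain is possible: a sign change excludes nonzero constant shifts.

**Theorem 3** (Scale-free restrictions). *Let $\mathcal B\subset\mathbb R^K$ be a closed cone, not necessarily convex.*

*(a) Under Assumption 1, if $\mathbf 1\notin\mathcal B$ or $-\mathbf 1\notin\mathcal B$, then some estimator, tuned with an upper bound on $\kappa$, has $G_T>0$ throughout $\mathcal B$.*

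*(b) Under Assumption 2, any estimator safe on $\{t\mathbf 1:t\ne0\}$ has $G_T\le0$ on all of $\mathbb R^K$. In particular, the condition in (a) is necessary.*

Finally, we ask how much safety costs when the history happens to be unshifted. For an integer $1\le s\le K/2$, let $\mathcal C_s$ contain the vectors with at least $s$ nonnegative and at least $s$ nonpositive coordinates. Thus $\mathcal C_1=\mathcal C$. Define
$$\Gamma_{K,s}=\sup\{G_T(0)/\Delta:\ T\text{ is safe on }\mathcal C_s\}.$$

**Theorem 4** (Best safe gain without shift). *Suppose Assumption 2 holds and $\sigma_1=\dots=\sigma_K$. Then, up to universal constants,*
$$\Gamma_{K,s}\asymp\sqrt{\frac{\log K}{K\log(1+\sqrt K/s)}}\qquad\text{for all }1\le s\le K/2.$$
*Moreover, as $K\to\infty$,*
$$\Gamma_{K,1}=\frac{2+o(1)}{\pi\sqrt K}.$$

When a fixed fraction of contexts lies on each side of zero, the rate is $K^{-1/4}\sqrt{\log K}$. These results compare with the baselines as follows.

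- **Fixed weights, including MVE.** If $w_k\ne1$, the bias is unbounded along the $k$th coordinate axis, which lies in $\mathcal C$. EDO is the only safe fixed weight.
- **Rules based on one pooled discrepancy.** Under Assumption 2, the gain of $\mathrm{EDO}-g(\sum_kp_k\hat b_k)$ depends only on $\sum_kp_kb_k$, which takes every value on $\mathcal C$. Safety on $\mathcal C$ then implies safety everywhere, and Theorem 3(b) rules out any gain. Information about individual contexts is therefore necessary.
- **Pessimistic and plug-in weights.** Our impossibility results cover all estimators, including those that split the sample. No choice of weight class or confidence bound avoids them.

## 5 A worked example

**Example 5.1** (Two contexts). Take Gaussian rewards, $K=2$, $\sigma_1=\sigma_2=1$ and $b=0$. The two discrepancies have the same sign with probability $1/2$, and $\mathbb E\min(Z_1^2,Z_2^2)=1-2/\pi$. The identities in Appendix A.2 give
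$$\frac{G_{T_\lambda}(0)}\Delta=\frac\lambda2-\frac{\lambda^2}4\Big(1-\frac2\pi\Big).$$
Hence $T_1$ keeps about $41\%$ of the pooling gain, and $T_2$ keeps $2/\pi\approx64\%$. Both beat EDO at every shift with $b_1b_2\le0$.

## Discussion

A sign change in the posterior shift is enough to improve on EDO uniformly. The improvement can be substantial when contexts are few and the shift is small. Under a fixed shift it is of second order. With many contexts it is small even at $b=0$, because one unshifted context is hard to detect among many that share a common shift. The sharp constant of $\Gamma_{K,s}$ for growing $s$, and analogous results for confidence intervals, remain open.

# Appendix

## A Proofs of the Theorems and Corollary

Write $\partial=\sum_k\partial/\partial z_k$ and $\mathcal I(f)=\int(\partial f)^2/f$. We often use Cauchy–Schwarz in the form $(\int a)^2/\int b\le\int a^2/b$ for $b>0$. Constants $c,C>0$ may change between lines.

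### A.1 Supporting lemmas

**Lemma 1** (Homogeneous corrections). *Let $\gamma$ be $C^2$ on $(\mathbb R^K\times[0,\infty))\setminus\{0\}$ and positively homogeneous of degree $-1$. Put $Q=2\partial\gamma-\gamma^2$ and $\rho=|(\beta,A)|$. Under Assumption 1, if $A\ge\kappa$, then $T=\mathrm{EDO}-\gamma(Z,A)$ satisfies*
$$|G_T(\beta)-Q(\beta,A)|\le\frac{C\kappa}{A\rho^2},$$
*where $C$ depends only on $\gamma$.*

*Proof.* Let $F=\gamma(\cdot,A)^i$ with $i\in\{1,2\}$. Homogeneity and compactness give $|\nabla^jF(z)|\le C|(z,A)|^{-i-j}$ for $j\le2$. We claim that
$$|F(\beta+\zeta)-F(\beta)-\nabla F(\beta)\cdot\zeta|\le\frac{C|\zeta|^2}{A^i\rho^2}.$$
For $|\zeta|\le\rho/2$, this follows from Taylor's theorem and $\rho\ge A$. For $|\zeta|>\rho/2$, the left side is at most $CA^{-i}+C|\zeta|\rho^{-i-1}$, which obeys the same bound.

Insert both expansions into (2). Since $\mathcal E$ and $\zeta$ are centered and $\mathbb E[\mathcal E\zeta_k]=1$, the leading terms give $Q$. The remainder is at most $C\rho^{-2}(\kappa/A+\kappa^2/A^2)$. ∎

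**Lemma 2** (Brown's identity as a bound on gains). *Under Assumption 2, let $\Pi$ be a finite measure on $\beta$ with finite second moments. Let $f=\int\varphi(\cdot-\beta)\,d\Pi$, where $\varphi$ is the density of $\zeta$. Then $\int G_T\,d\Pi\le\mathcal I(f)$ for every estimator $T$.*

*If $\Pi$ is the image of $u(t)^2dt$ under $t\mapsto\beta_0+t\mathbf 1$, with $u$ Lipschitz and compactly supported, then $\mathcal I(f)\le4\int u'^2$.*

*Proof.* By Fatou's lemma $G_T$ is upper semicontinuous, hence measurable. By homogeneity we may take $\Pi$ to be a probability measure.

The pooled averages $P_k=\bar R_{0k}+v_{0k}\hat b_k/(v_{0k}+v_{hk})$ are independent of $Z$, and $(\bar R_1,P,Z)$ is sufficient. With $\mu=\mathbb EP$,
$$\mathrm{ATE}=\sum_kp_k(r_{1k}-\mu_k)+\sum_k\beta_k/\sigma_k^2.$$
Give $(r_1,\mu)$ the prior $N(0,\tau^2I)$, independently of $\beta\sim\Pi$. The two sums are independent a posteriori, so their Bayes risks add.

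As $\tau\to\infty$, the first Bayes risk tends to $\mathrm{Var}(\mathrm{MVE})$. The second is $\mathbb E\,\mathrm{Var}(\Xi\mid Z)$, where $\Xi=\sum_k\zeta_k/\sigma_k^2$. Since $\mathbb E\Xi^2=\Delta$ and $\mathbb E(\Xi\mid Z)=-\partial f/f$, it equals $\Delta-\mathcal I(f)$. The total therefore tends to $\mathrm{Var}(\mathrm{EDO})-\mathcal I(f)$, which proves the first claim.

For the second, integration by parts gives $\partial f(z)=\int\varphi(z-\beta_0-t\mathbf 1)\,2uu'\,dt$. Apply Cauchy–Schwarz. ∎

### A.2 Proof of Proposition 1

Put $\xi_k=\zeta_k/\sigma_k^2$, so that $\mathbb E(\mathcal E\mid Z)=\sum_k\xi_k$. Choose $i$ with $\beta_i\le0$. When $g_+>0$ we have $g_+\le B_i\le\xi_i$, so $g_+^2\le g_+\xi_i$ always. For every $k$, Stein's lemma gives
$$\mathbb E[g_+\xi_k]=\sigma_k^{-2}\,\mathbb P(0<B_k=\min_jB_j)>0.$$
As $K\ge2$, it follows that $\mathbb E[\mathcal Eg_+]>\mathbb Eg_+^2$. The same argument with a nonnegative coordinate applies to $g_-$. Since $g_+g_-=0$, (2) yields
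$$G_{T_\lambda}>(2\lambda-\lambda^2)\,\mathbb E(g_+^2+g_-^2)\ge0.\qquad∎$$

### A.3 Proof of Theorem 1

The functions $N_\pm$ are positive and $C^2$ unless $A=0$ and $z\in\mathbb R\mathbf 1$. Near a nonzero point of that line, $|U|/W$ lies outside the support of $\Psi$. Hence (3), extended by zero on that line, satisfies the hypotheses of Lemma 1.

We have $\partial U=1$ and $\partial W=0$. If $z\in\mathcal C$, the padded interval contains zero, so $|U/W|\le1/2$. Therefore
$$Q=\frac{4\pi^2\lambda^2}{W^2}\{\sec^2(\lambda\pi U/W)-\tan^2(\lambda\pi U/W)\}=\frac{4\pi^2\lambda^2}{W^2}\ge\frac{(1-\epsilon/2)\,4\pi^2}{\{\mathrm{osc}(z)+2A\}^2},$$
where we used $W\le K^{1/\alpha}\mathrm{osc}(z)+2A$. Since $\{\mathrm{osc}(\beta)+2A\}^2\le6\rho^2$, Lemma 1 proves (b) for large $C_0$.

For any $\beta$, homogeneity gives $|Q|\le C/\rho^2$, so $G_{T_{\tan}}\ge-C/\rho^2$. Also $\kappa^2\ge\sigma_1^2\ge1/\Delta$. This proves (c) after enlarging $C_0$.

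For (a), note that $N_-\ge A$ and $N_+\le A+K^{1/\alpha}(\max z-\bar z)$. As $K^{1/\alpha}\le2$, we get $U\le\max z$, and symmetrically $U\ge\min z$. When nonzero, $\gamma$ has the sign of $U$, and $|\gamma|\le C|U|/A^2$. Thus
$$0\le1-\hat w_{k^*}\le\frac C{A^2p_{k^*}d_{k^*}}\le\frac{C\sigma_{k^*}^2}{A^2}\le\frac C{C_0^2},$$
which is at most one for large $C_0$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Theorem 2 is Lemma 2 with $u(t)=\sqrt{2/D}\sin(\pi t/D)$ on $[0,D]$.

In Corollary 1, $\beta=nb/\sigma_e^2$. By the Marcinkiewicz–Zygmund inequality, the centered control and historical averages have $L^3$ norm $O(n^{-1/2})$. Hölder's inequality then gives $\kappa=O(\sqrt n)$. Take $A=C_0\kappa$, and let $\epsilon\to0$ so slowly that $C_0=o(\sqrt n)$. Theorem 1 gives (a). Theorem 2 and Markov's inequality give (b).

For (c), take $b_i>0>b_j$. Choose a fixed nonzero $x\ge0$, supported on $\{i,j\}$, with $\sum_kp_kx_kb_k=0$. Scale it so that $x_k\le v_{0k}/(v_{0k}+v_{hk})$ for all $n$. The weight $\mathbf 1-x$ is unbiased and gains
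$$\sum_kp_k^2\{2x_kv_{0k}-x_k^2(v_{0k}+v_{hk})\}\ge\sum_kp_k^2x_kv_{0k}\asymp1/n.$$
No fixed weight gains more than $\Delta=O(1/n)$. ∎

### A.5 Proof of Theorem 3

(a) Suppose $-\mathbf 1\notin\mathcal B$. Let $\rho=|(z,A)|$ and $H=\rho+\sqrt K\bar z$. Then $0\le H\le2\rho$ and $\partial H=\sqrt KH/\rho$. Away from the origin, $H$ vanishes only when $A=0$ and $z$ is a negative multiple of $\mathbf 1$. By compactness, $H/\rho\ge\eta>0$ on $(\mathcal B\times[0,\infty))\setminus\{0\}$.

Take a smooth $\chi$ equal to zero on $[0,\eta/4]$ and to one on $[\eta/2,\infty)$. Set $\gamma=-\eta\chi(H/\rho)/H$. For $z\in\mathcal B$,
$$Q=\frac{2\eta\,\partial H-\eta^2}{H^2}\ge\frac{\eta^2}{4\rho^2}.$$
Lemma 1 with $A/\kappa$ large proves the claim. If instead $\mathbf 1\notin\mathcal B$, construct $\gamma$ for $-\mathcal B$ and use $-\gamma(-z,A)$.

(b) Fix $\beta_0$ and let $f_0=\varphi(\cdot-\beta_0)$. Let $f_m$ be the mixture along $\mathbb R\mathbf 1$ with $u(t)=(1-|t|/m)_+$, so that $\mathcal I(f_m)\le8/m$. Safety and Lemma 2 give
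$$G_T(\beta_0)\le\mathcal I(f_0+\sqrt mf_m)\le2\int\frac{(\partial f_0)^2}{f_0+\sqrt mf_m}+\frac{16}{\sqrt m}.$$
Since $\sqrt mf_m\to\infty$ pointwise, the right side tends to zero by dominated convergence. ∎

### A.6 Preliminaries for the proof of Theorem 4

Rescale the rewards so that $\sigma_k=1$ and $\Delta=K$. Let
$$X=\sqrt K\bar Z\sim N(L,1),\qquad L=\sqrt K\bar\beta,\qquad Y=Z-\bar Z\mathbf 1,\qquad\nu=\mathbb EY.$$
Then $X$ and $Y$ are independent. For $T=\mathrm{EDO}-\sqrt Kg(X,Y)$, equation (2) becomes $G_T/K=\mathbb E[2(X-L)g-g^2]$. Also $\mathcal I(f)/K=\mathcal J(f):=\int(\partial_xf)^2/f$. Let $\phi$ be the standard normal density.

**Lemma 3** (A correction for a given radius). *For $\epsilon\in(0,1/2)$ there are $m_0,c,C>0$, depending only on $\epsilon$, and functions $g_M$ for $M\ge m_0$, such that $D_M(L)=\mathbb E[2(X-L)g_M(X)-g_M(X)^2]$ satisfies*
$$D_M(L)\ge\frac c{M^2}\ \ (|L|\le M),\qquad D_M(L)\ge-\frac C{M^2}\ \ (L\in\mathbb R),\qquad D_M(0)\ge(1-\epsilon)^4\frac{4\sqrt{\log M}}{\pi M}.$$

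*Proof.* Let $\Omega^2=(1-\epsilon)\log M$. The Fejér density $F(x)=(1-\cos\Omega x)/(\pi\Omega x^2)$ has Fourier transform $(1-|\omega|/\Omega)_+$, and $F(0)=\Omega/(2\pi)$.

Let $\psi_0$ have transform $e^{\omega^2/2}(1-|\omega|/\Omega)_+$, so that $\phi*\psi_0=F$. This transform is continuous and compactly supported. Its integral and the total variation of its derivative are $O(\Omega^3e^{\Omega^2/2})$. Two integrations by parts give $|\psi_0(x)|\le C\Omega^3e^{\Omega^2/2}/(1+x^2)$.

Set
$$\psi=(1-\epsilon)\psi_0+\frac\epsilon{\pi(1+x^2)},\qquad h(x)=2\int_0^x\psi-\mathrm{sgn}(x).$$
Since $\psi$ is even and integrates to one, $|h(x)|\le C\Omega^3e^{\Omega^2/2}/(1+|x|)$. Jensen's inequality and $1+L^2\le2(1+X^2)\{1+(X-L)^2\}$ give, respectively,
$$\mathbb E\psi(X)\ge(1-\epsilon)F(L)+\frac\epsilon{\pi(2+L^2)},\qquad\mathbb Eh(X)^2\le\frac{C\Omega^6M^{1-\epsilon}}{1+L^2}.\tag{4}$$

Put $M_1=(1+\epsilon/2)M$, $M_2=(1+\epsilon)M$ and $q(x)=1/\{M_2-\min(|x|,M_1)\}$. Define
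$$g_M(x)=2(1-\epsilon)\{\mathrm{sgn}(x)q(x)+h(x)/M_2\}.$$
The jumps at zero cancel, so $g_M$ is Lipschitz, with
$$g_M'=2(1-\epsilon)\{q^2\mathbb I(|x|<M_1)+2\psi/M_2\}.$$
Stein's lemma and $(a+b)^2\le(1+\epsilon)a^2+(1+1/\epsilon)b^2$ yield
$$D_M(L)\ge4(1-\epsilon)\mathbb E\big[q(X)^2\{\epsilon^2-\mathbb I(|X|\ge M_1)\}\big]+\frac{8(1-\epsilon)}{M_2}\mathbb E\psi(X)-\frac C{M^2}\mathbb Eh(X)^2.$$

By (4), for large $M$ the last two terms sum to at least $8(1-\epsilon)^2F(L)/M_2\ge0$, uniformly in $L$. Since $1/M_2\le q\le2/(\epsilon M)$, the first term is at least $-C/M^2$. For $|L|\le M$ and large $M$ it is at least $c/M^2$, because $\mathbb P(|X|\ge M_1)\le4/(\epsilon M)^2$. Substituting $F(0)$ gives the third claim. ∎

The next lemma gives the converse bound. Let $V$ be a random unit vector with finitely many values, such that $\mathbb RV\subset\mathcal C_s$ and $\theta=\sqrt K\bar V>0$ is nonrandom. Let $f_t$ be the mixture density of $Y$ when $\beta=tV$, and let $I(t)$ be its Fisher information in $t$. Convexity gives $I(t)\le1$.

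**Lemma 4** (Lattice prior). *As $m\to\infty$, with an $o(1)$ term that depends only on $m$,*
$$\Gamma_{K,s}\le\{1+o(1)\}\frac{\sqrt{\log m}}{2\pi\theta^2}\Big(\frac8m+\int_{-m}^mI(t)\,dt\Big).$$

*Proof.* Fix $\epsilon\in(0,1/2)$ and put
$$\Omega=(1+\epsilon)\sqrt{\log m},\quad\delta=\frac{2\pi}\Omega,\quad\chi(t)=(1-\epsilon)^2e^{-\epsilon t^2/2},\quad u=\max\{(1-|t|/m)_+,\sqrt\chi\}.$$
Give $t$ the measure with density $u^2-\chi$, together with an atom of mass $\delta\chi(j\delta)$ at each $j\delta$, $j\in\mathbb Z$. Let $f$ be the marginal of $Z$ when $\beta=tV$. If $T$ is safe on $\mathcal C_s$, Lemma 2 gives
$$(1-\epsilon)^2\delta\,G_T(0)/K\le\mathcal J(f).\tag{5}$$
Write $f=f^c+f^d$, where $f^c(x,y)=\int\phi(x-\theta t)f_t(y)u(t)^2dt$.

*Bounding the continuous part.* Integration by parts gives $\partial_xf^c=\theta^{-1}\int\phi(x-\theta t)\,\partial_t(f_tu^2)\,dt$. By Cauchy–Schwarz,
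$$\theta^2\mathcal J(f^c)\le\int(4u'^2+u^2I)\le\frac8m+\int_{-m}^mI+o(1/m).$$
The last step uses $u=1-|t|/m$ for $|t|\le\epsilon m$, the bound $I\le1$, and the Gaussian tail of $\chi$.

*Bounding the lattice part.* Let $c_V(z)=\int\varphi(z-tV)\chi(t)\,dt$. As a function of $t$, the integrand is $c_V(z)$ times a normal density with mean $V\cdot z/(1+\epsilon)$ and variance $1/(1+\epsilon)$. Poisson summation therefore gives
$$f^d(z)=\mathbb E_V[c_V(z)\vartheta(V\cdot z)],\qquad\vartheta(a)=2\sum_{j\ge1}m^{-(1+\epsilon)j^2/2}\cos\frac{j\Omega a}{1+\epsilon}.$$
Here $\eta:=\|\vartheta\|_\infty+\|\vartheta'\|_\infty=o(m^{-1/2})$. As $\mathbb E_Vc_V\le f^c$, we have $|f^d|\le\eta f^c$. Using $\mathcal J(c_V)\le\int\chi$,
$$\int\frac{(\partial_xf^d)^2}{f^c}\le\eta^2\,\mathbb E_V\int\frac{(|\partial_xc_V|+c_V)^2}{c_V}\le4\eta^2\int\chi=o(1/m).$$

Thus $\mathcal J(f)^{1/2}\le(1-\eta)^{-1/2}\{\mathcal J(f^c)^{1/2}+o(m^{-1/2})\}$. Substitute this into (5). All error terms depend only on $(m,\epsilon)$, and $\theta\le1$, so letting $\epsilon\to0$ slowly proves the lemma. ∎

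### A.7 Proof of Theorem 4: attainability

Let $M=M(Y)\ge m\ge m_0$ and $T=\mathrm{EDO}-\sqrt Kg_{M(Y)}(X)$. Conditioning on $Y$, Lemma 3 and Jensen's inequality give
$$\frac{G_T(\beta)}K\ge\frac c{\mathbb EM^2}-\frac{c+C}{m^2}\mathbb P(|L|>M).$$
Hence there is $\eta_0=\eta_0(\epsilon)>0$ such that $G_T(\beta)>0$ whenever
$$\mathbb P(|L|>M)\,\mathbb EM^2\le\eta_0m^2.\tag{6}$$
In addition,
$$\frac{G_T(0)}K\ge\mathbb P_0(M=m)(1-\epsilon)^4\frac{4\sqrt{\log m}}{\pi m}.\tag{7}$$
To choose $M$, note that on $\mathcal C_s$ at least $s$ coordinates satisfy $|\nu_k|\ge|\bar\beta|$.

**The sharp constant for $s=1$.** Put $\tau=\sqrt{2\log K}$ and
$$M=(1+\epsilon)\sqrt K\max(\|Y\|_\infty,\tau),\qquad m=(1+\epsilon)\sqrt K\tau.$$
Let $a=\|\nu\|_\infty\ge|\bar\beta|$. If $a\le\tau$, then $|L|\le M$ surely. Otherwise, Chebyshev's inequality at a maximizing coordinate gives $\mathbb P(|L|>M)\le C/a^2$, while $\mathbb EM^2\le CKa^2$. The product is $O(K)=o(m^2)$, so (6) holds for large $K$.

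The Gaussian tail bound and a union bound give $\mathbb P_0(M=m)\to1$. Since $\log m\sim\frac12\log K$, (7) gives $\liminf\sqrt K\,\Gamma_{K,1}\ge2/\pi$ on letting $\epsilon\to0$.

**General $s$.** Take $\epsilon=1/4$, $\ell=\log(1+\sqrt K/s)$ and $\tau^2=2\max\{\log(K/s^2),0\}\le4\ell$. Define
$$h(y)=(|y|-\tau)_+^2,\qquad\mu=\mathbb E_0h(Y_1),\qquad S=\frac1s\sum_k\{h(Y_k)-\mu\},\qquad\bar S=\mathbb ES.$$
Then $\mu\le e^{-\tau^2/2}=\min(1,s^2/K)$.

The function $\Phi(a)=\mathbb E_0h(a+Y_1)-\mu$ is even and convex, with $\Phi(0)=0$. Hence $\bar S\ge\Phi(\bar\beta)\ge0$ on $\mathcal C_s$. If $\tau=0$, then $\Phi(a)=a^2$. Otherwise $\ell\ge\log2$, and Jensen's inequality gives $\Phi(a)\ge(|a|-\tau)_+^2-1$. In both cases,
$$\bar\beta^2\le2\bar S+11\ell.\tag{8}$$
Apply the Gaussian Poincaré inequality $\mathrm{Var}\,F(Z)\le\mathbb E|\nabla F(Z)|^2$. Since $h'^2=4h$ and $\ell\ge\min(\sqrt K/s,1)\log2$,
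$$\mathrm{Var}(S)\le4\bar S/s+4K\mu/s^2\le C\ell(\bar S+\ell).\tag{9}$$

Set $M^2=K\max(8S,C_1\ell)$ and $m^2=C_1K\ell$, with $C_1\ge22$. If $\bar\beta^2\le C_1\ell$, then $|L|\le M$ surely. Otherwise (8) gives $C_1\ell<\bar\beta^2\le4\bar S$, and (9) gives
$$\mathbb P(|L|>M)\le\mathbb P(S<\bar S/2)\le C\ell/\bar S,\qquad\mathbb EM^2\le CK\bar S,$$
with $C$ independent of $C_1$. Their product is at most $Cm^2/C_1$. Also, (9) gives $\mathbb P_0(M>m)\le C/C_1^2$.

Since $K\ell\ge\sqrt K\log2$, a large universal $C_1$ ensures (6), $m\ge\max(m_0,K^{1/4})$ and $\mathbb P_0(M=m)\ge1/2$. Then (7) gives $\Gamma_{K,s}\ge c\sqrt{\log K/(K\ell)}$. ∎

### A.8 Proof of Theorem 4: optimality

Let $\mathbf e_k$ denote the $k$th coordinate vector.

**The sharp constant for $s=1$.** Take $V=(\mathbf 1-\mathbf e_J)/\sqrt{K-1}$ with $J$ uniform, so that $\theta^2=1-1/K$. Put $a=t/\sqrt{K-1}$. Then $Y$ is distributed as a function of $\xi+a\mathbf e_J$, where $\xi$ is a standard normal vector. Hence $I(t)\le i(a)/(K-1)$, where
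$$i(a)=\mathbb E_0[\dot\Lambda^2/\Lambda],\qquad\Lambda=\frac1K\sum_ke^{a\xi_k-a^2/2},\qquad\dot\Lambda=\partial_a\Lambda.$$
Under the mixture, the score $\dot\Lambda/\Lambda$ is a conditional expectation of a standard normal variable, so its fourth moment is at most $3$. Hölder's inequality gives $i(a)\le3^{1/3}(\mathbb E_0|\dot\Lambda|)^{2/3}$.

For independent centered variables and $1\le r\le2$, one has $\mathbb E|\sum_kX_k|^r\le2\sum_k\mathbb E|X_k|^r$ [19]. Apply this with $r=1+\epsilon$. For $a^2\le2(1-\epsilon)\log K$,
$$\mathbb E_0|\dot\Lambda|^{1+\epsilon}\le2K^{-\epsilon}e^{\epsilon(1+\epsilon)a^2/2}\,\mathbb E|\xi_1+\epsilon a|^{1+\epsilon}\le CK^{-\epsilon^3}\log K.$$
Thus $i(a)=o(1/\log K)$ uniformly in this range. With $m^2=2(1-\epsilon)(K-1)\log K$, we obtain $\int_{-m}^mI=o(1/m)$. Lemma 4 now gives
$$\Gamma_{K,1}\le\{1+o(1)\}\frac{4\sqrt{\log m}}{\pi m}=\frac{2+o(1)}{\pi\sqrt{(1-\epsilon)K}}.$$
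Let $\epsilon\to0$.

**General $s$.** Take $s$ disjoint blocks $\mathcal K_i$ of size $N=\lfloor K/s\rfloor\ge2$. Draw $J_i$ uniformly from each block, independently, and let
$$\tilde V=(1-1/N)\mathbf 1+\sum_{i=1}^s(N^{-1}\mathbf 1_{\mathcal K_i}-\mathbf e_{J_i}),\qquad V=\tilde V/|\tilde V|.$$
The coordinates $J_i$ vanish, so $\mathbb RV\subset\mathcal C_s$. The norm is nonrandom, with $K/4\le|\tilde V|^2\le K$, and $\theta^2\ge1/4$.

Put $a=t/|\tilde V|$. The likelihood ratio $f_t/f_0$ is a product of $s$ independent factors of the form
$$\Lambda_a=\frac1N\sum_{k\in\mathcal K_i}\exp\{-a\tilde Y_k-a^2(1-1/N)/2\},$$
where $\tilde Y_k$ is $Y_k$ minus its block average. Jensen's inequality gives $\Lambda_a\ge e^{-a^2/2}$. Moreover,
$$\mathbb E_0[\Lambda_a\Lambda_{a'}]=H(aa'),\qquad H(x)=N^{-1}e^{x(1-1/N)}+(1-N^{-1})e^{-x/N}.$$
Here $H'(0)=0$ and $H''(x)\le e^x/N$ for $x\ge0$. Hence
$$\mathbb E_0\dot\Lambda_a^2=H'(a^2)+a^2H''(a^2)\le2a^2e^{a^2}/N.$$
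Adding the information over blocks and using $N\ge K/(2s)$,
$$|\tilde V|^2I(t)\le\frac{4s^2}Ka^2e^{3a^2/2}.$$

Choose $m=|\tilde V|\sqrt{\ell/2}$. Since $\ell^2e^\ell\le(e^\ell-1)^2=K/s^2$,
$$m\int_{-m}^mI\le\frac{2s^2}K\ell^2e^{3\ell/4}\le2.$$
Also $m\asymp\sqrt{K\ell}$ and $cK^{1/4}\le m\le K$. Lemma 4 therefore gives $\Gamma_{K,s}\le C\sqrt{\log K/(K\ell)}$ for all $K$ above a universal threshold. For the finitely many remaining pairs $(K,s)$, Lemma 2 with a point mass at zero gives $\Gamma_{K,s}\le1$, which suffices after enlarging $C$. ∎

## B Limitation

The results treat finitely many contexts, condition on the design, and take the target probabilities and control variances as known. The tangent estimator also needs an upper bound on $\kappa$, and its constant $C_0$ is not optimized. Theorem 4 requires balanced Gaussian cells. The estimators in Theorems 3(a) and 4 are corrections of EDO that need not correspond to weights in $[0,1]$. Finally, the sign change is an assumption. By Theorem 3(b), an estimator that gains from it must lose at some constant shift, although Theorem 1(c) bounds that loss for the tangent estimator.
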